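# Which Surrogate Gradient Should Learn a Quantization Scale? A High-Resolution Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized language model can be fine-tuned by freezing its weights and learning only the scale factors, with a surrogate gradient in place of the derivative of rounding. The ZOE-Grad framework of Wang et al. turns perturbation distributions into such surrogates, but gives no theoretical criterion for choosing one. We ask how much loss scale learning removes as a functional of the surrogate, and answer in the limit of fine grids. Without clipping, the straight-through estimator (STE) removes nothing to first order: under SGD, Adam or sign descent, the loss is as likely to rise as to fall. For sign descent on large groups with isotropic gradients, we then optimize over all normalized even periodic surrogates. The best perturbation for one step is the distribution of the unclipped weights themselves. For any number of steps with noise-dominated gradients, it is the product of a weight and a random-walk displacement. In the long run without clipping, the gain is proportional to the correlation between the surrogate and the squared rounding error, so $12(u-\mathrm{round}(u))^2$ is optimal. The same surrogate gives noiseless descent its deepest stable points on average.

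## 1 Introduction

Quantization reduces the cost of deploying large language models (LLMs) by storing each group of weights as integers times a shared scale. Learning these scales is an inexpensive way to adapt a model [3, 4]. Since rounding has no useful derivative, training uses STE [2] or another surrogate gradient.

Wang et al. [1] describe surrogates as expected two-point estimators under a perturbation distribution. They formulate fine-tuning as optimization of the scales, with the integer codes recomputed from frozen weights, and report large improvements over STE. They select the distribution by pilot runs and leave a theoretical criterion open. In contrast, Schoenbauer et al. [6] prove that, for latent weights and small learning rates, a broad class of surrogates is approximately equivalent to STE. A shared scale therefore needs its own analysis: how much does each surrogate gain by moving the scale, and which one gains the most?

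We study this question on fine grids. A small change of scale moves every normalized weight through its bin, at a speed proportional to the weight. When the loss gradient is nonzero, as on a new task, the resulting rounding errors change the loss at first order. Scale learning searches this one-parameter family of error patterns, and we compute how well each surrogate guides the search.

Our contributions are the following.

- Without clipping, the first-order gain of STE is symmetric about zero. This holds for every smooth loss, every group size and a broad class of optimizers (Theorem 4.1).
- We identify the optimal perturbation for sign descent, with clipping included. The result is exact for one or two steps. For any horizon, it holds to leading order in the signal-to-noise ratio, with an error bound uniform over surrogates (Theorem 4.4).
- We compute the long-run gain of noisy training and the mean depth of the stable points of noiseless training. The squared rounding error maximizes both (Theorems 5.1 and 5.2).

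## 2 Related Work

### 2.1 Learning Quantization Scales

LSQ [3] derives the STE gradient of a scale. OmniQuant [4] learns clipping parameters for LLMs, and SignRound [5] trains rounding and clipping parameters by sign descent. PiSO [7] finds optimal channel-wise scales for a quadratic reconstruction loss. Von Berg et al. [8] show that this loss has a deterministic limit in wide Gaussian layers. Reconstruction losses have zero gradient at the original weights, so the first-order effect studied here is absent from those two analyses.

### 2.2 Surrogate Gradients

HTGE [9] differentiates a hyperbolic tangent approximation of rounding. Mukhoty et al. [10] connect surrogates with two-point estimators in spiking networks, and ZOE-Grad [1] develops this connection for rounding. Yang and Aamodt [11] identify the smoothing implicit in several estimators. Yin et al. [13] prove descent properties for activation surrogates. Chen et al. [12] justify a Fourier surrogate by how well it approximates a rotated rounding function. Our criterion is the true quantized loss after training.

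Several of our tools are classical: uniformity of fine quantization errors [14], the matched-filter argument [15], the environment seen from a particle [17], and conditioning on Gaussian zero crossings [18]. Diffusion models of sign descent appear in [16].

## 3 Preliminary

### 3.1 Surrogates and Perturbations

Let $r(u)=\lfloor u+\frac12\rfloor$ and $e(u)=r(u)-u$. Integrals, $L^2$ norms and correlations of periodic functions are taken over one period.

A *surrogate* is a bounded 1-periodic function $g$ that is continuous and even almost everywhere and satisfies $\int g=1$. We write $f=g-1$. STE is $g\equiv1$. A bounded perturbation $z$ and a radius $\delta>0$ induce the normalized ZOE-Grad surrogate [1, Eq. (18)]

$$g_{z,\delta}(u)=\frac{\mathbb E\big[z\,(r(u+\delta z)-r(u-\delta z))\big]}{2\delta\,\mathbb E z^2},\tag{1}$$

which depends on $z$ only through the law of $|z|$. The perturbation is *single-boundary* if $\delta|z|\le\frac12$.

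### 3.2 Problem Formulation

Frozen weights $\mathbf w\in\mathbb R^n$ share a scale $s$. As in [1], the $N$-bit objective is

$$\mathcal L(s)=L(\hat{\mathbf w}(s)),\qquad \hat{\mathbf w}(s)=s\cdot\mathrm{clamp}\big(r(\mathbf w/s),-2^{N-1},2^{N-1}-1\big).$$

For the minibatch loss $L_k$, backpropagation returns $D_k(s)=\sum_j\partial_jL_k(\hat{\mathbf w}(s))\,d_j(s)$. If the clamp is active, $d_j$ is the clamped integer. Otherwise, with $u_j=w_j/s$,

$$d_j(s)=r(u_j)-u_jg(u_j)=e(u_j)-u_jf(u_j).\tag{2}$$

Fix a range $A>0$, start at $s_0=A2^{1-N}$, and let $\bar{\mathbf w}$ be $\mathbf w$ clipped to $[-A,A]$. A change of order $s_0^2$ in the scale moves each $u_j$ by order one. We therefore write sign descent and its $K$-step *gain* as

$$s_{k+1}=s_k-hs_0^2\,\mathrm{sign}\,D_k(s_k),\qquad \Delta=\frac{\mathcal L(s_0)-\mathcal L(s_K)}{s_0}.\tag{3}$$

### 3.3 Assumptions

**Assumption A.** The vector $\mathbf w$ has a density. The losses $L,L_0,\dots,L_{K-1}$ are random $C^1$ functions. They may depend on $\mathbf w$ in any way, but not on $N$.

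**Assumption B.** In addition, the $w_j$ are i.i.d. with a density independent of $n$, and $\mathbb P(|w_j|<A)>0$. The gradients satisfy

$$\nabla L(\bar{\mathbf w})=\mathbf a/\sqrt n,\qquad \nabla L_k(\bar{\mathbf w})=(\mathbf a+\boldsymbol\epsilon_k/\rho)/\sqrt n.$$

Here $(a_j)$ and $(\epsilon_{kj})$ are i.i.d. families with fixed laws of mean zero and variance one, independent of each other and of $\mathbf w$. The signal-to-noise ratio is $\rho\in(0,\infty]$.

Under Assumption B we choose units so that $\mathbb E\bar w_j^2=1$. Let $\kappa=A^2\,\mathbb P(|w_j|>A)$ be the clipped share of this second moment, and let $v$ have the law of $w_j$ given $|w_j|<A$. For two surrogates, put

$$\langle g,\tilde g\rangle_\kappa=\kappa+(1-\kappa)\int(g-1)(\tilde g-1),\qquad \|g\|_\kappa^2=\langle g,g\rangle_\kappa.$$

## 4 The Optimal Perturbation Distribution

### 4.1 The Gain of STE

**Theorem 4.1.** *Let Assumption A hold with $\|\mathbf w\|_\infty<A$ almost surely, and let $g\equiv1$. Consider either of the following optimizers.*

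*(a) Sign descent (3), where each $\nabla L_k(\mathbf w)$ is almost surely nonzero.*

*(b) The rule $s_{k+1}=s_k-\eta_ks_0^2\,\Psi_k(D_0(s_0),\dots,D_k(s_k))$ with continuous odd functions $\Psi_k$, for Lebesgue-almost every schedule $(\eta_0,\dots,\eta_{K-1})$.*

*As $N\to\infty$, the gain $\Delta$ converges in law to a random variable that is symmetric about zero.*

Case (b) includes SGD, momentum and Adam. The proof is in Appendix A.2.

**Remark 4.2.** The cause is visible at every bit-width. Without clipping, the full-batch STE gradient $D$ satisfies $sD=\langle\nabla L(\hat{\mathbf w}),\hat{\mathbf w}-\mathbf w\rangle$. If $\nabla L$ is $M$-Lipschitz, then

$$\big|sD-(\mathcal L(s)-L(\mathbf w))\big|\le Mns^2/8.$$

Thus STE reports the *value* of the excess loss. On fine grids, the information about its slope is in the term $u_jf(u_j)$ of (2), which STE sets to zero.

### 4.2 Matching the Perturbation to the Weights

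For other surrogates, or in the presence of clipping, training becomes a random walk in a Gaussian landscape. Let $\Phi$ be the standard normal distribution function and $b(y)=2\Phi(\rho y)-1$. For $\rho=\infty$, set $b=\mathrm{sign}$.

**Proposition 4.3.** *Let Assumption B hold and $\|g\|_\kappa>0$. There is a centered Gaussian process $(X(\tau),\zeta(\tau))_{\tau\in\mathbb R}$ with $\operatorname{Var}\zeta(\tau)=1$ and*

$$\operatorname{Cov}\big(X(\tau+d)-X(\tau),\zeta(\tau)\big)=c(d):=d\,\frac{\langle g,g_{v,|d|}\rangle_\kappa}{\|g\|_\kappa},\qquad c(0)=0,\tag{4}$$

$$\mathbb E\big(X(\tau+d)-X(\tau)\big)^2\le|d|+\kappa d^2,\tag{5}$$

*for which the following holds. Given the process, let $S_k$ be the Markov chain with $S_0=0$ and steps $\pm1$ of conditional mean $-b(\zeta(hS_k))$. As $N\to\infty$ and then $n\to\infty$, the gain of sign descent converges in law to $X(0)-X(hS_K)$.*

We measure a surrogate by the mean of this limit,

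$$\Gamma_K(g)=\mathbb E\big[X(0)-X(hS_K)\big].$$

Let $R_t$ be a simple random walk, and draw $I\in\{1,\dots,K\}$ with $\mathbb P(I=t)\propto1/t$. Taking $v$, $R$ and $I$ independent, define

$$z_K=vR_I,\qquad g_K=g_{z_K,h}.$$

**Theorem 4.4 (Optimal perturbation).** *Let Assumption B hold, and put $\ell=h\sqrt K$ and $\gamma=\sqrt{2/\pi}\,(1+\rho^{-2})^{-1/2}$. For a surrogate with $\|g\|_\kappa>0$, write*

$$\Gamma_K(g)=\gamma hK\,\frac{\langle g,g_K\rangle_\kappa}{\|g\|_\kappa}+\mathcal E.\tag{6}$$

*If $K\le2$, then $\mathcal E=0$ for every $\rho$. There are absolute constants $c_0,C_0>0$ such that, for every $K$,*

$$|\mathcal E|\le C_0(\rho^2K)^{3/2}(\ell+\kappa\ell^2)^{1/2}\qquad\text{whenever }\rho^2K\le c_0.$$

*If $\kappa>0$, the leading term of (6) is maximized only by $g_K$, up to null sets. If $\kappa=0$ and $g_K$ is nonconstant, its maximizers are $1+\nu(g_K-1)$ with $\nu>0$.*

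The maximization is over all surrogates, yet the answer has the ZOE-Grad form. For one step, the optimal perturbation is an unclipped weight, and the optimal radius is the learning rate $h$. For more steps, the weight is multiplied by the optimizer's random displacement.

Clipping gives STE a positive leading term. By (6), this term is the fraction $\sqrt\kappa/\|g_K\|_\kappa$ of the optimum.

## 5 Long-Run Analysis

In this section Assumption B holds with $\kappa=0$. Then $s_0X$ is the first-order excess over the full-precision loss, so a positive mean gain is also an improvement on the full-precision model. Define

$$g^\star(u)=12\,e(u)^2.$$

We first let the number of steps grow beyond the range of the error bound in Theorem 4.4.

**Theorem 5.1 (Noisy training).** *Let $g$ be a nonconstant Lipschitz surrogate. Fix $\beta>0$, and set $\rho=\beta h\sqrt{\pi/8}$ and $K=\lfloor T/h^2\rfloor$. Then*

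$$\lim_{T\to\infty}\lim_{h\to0}\Gamma_K(g)=\frac{\beta}{12\sqrt5}\,\operatorname{corr}(g,g^\star).\tag{7}$$

*The maximizers are exactly $1+\nu(g^\star-1)$ with $\nu>0$, for every $\beta$ and every admissible weight distribution.*

Without noise, the walk moves in one direction until it meets adjacent sites with $\zeta(hi)<0<\zeta(h(i+1))$, and then alternates between them. We call such a pair a *trap*. The process is stationary, so the mean depth of a trap is

$$\Gamma_{\rm trap}(g)=-\mathbb E\Big[\tfrac12\big(X(0)+X(h)\big)\ \Big|\ \zeta(0)<0<\zeta(h)\Big].$$

**Theorem 5.2 (Noiseless training).** *For every nonconstant Lipschitz surrogate,*

$$\lim_{h\to0}\Gamma_{\rm trap}(g)=\sqrt{\frac{\pi}{24\,\mathbb Ev^4}}\;\operatorname{corr}\big(g',(g^\star)'\big).\tag{8}$$

*The maximizers are the same as in Theorem 5.1.*

We call the correlations in (7) and (8) the *noisy score* and the *noiseless score*.

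**Corollary 5.3.**

*(a) Every single-boundary perturbation with a bounded density has positive scores.*

*(b) If $\delta z$ is uniform on $[-1,1]$, both scores equal $-1$.*

*(c) No single-boundary perturbation with a density attains score $1$. With $\delta=1$, the density proportional to $\frac{3}{2|z|}-1$ on $1\le|z|\le\frac32$ attains it.*

Together with Theorem 4.1, part (a) separates the perturbations used in [1] from STE. Part (b) shows that continuity of the perturbation is not enough, since a uniform one can make training increase the loss.

Theorem 5.1 compares surrogates at a common learning rate. In the regime of Theorem 4.4, $g^\star$ remains competitive when each surrogate has its own tuned rate.

**Corollary 5.4.** *Let $K\to\infty$ with $B=\rho^2K$ and $\ell=h\sqrt K$ fixed. The leading term of (6) has a limit. Let $\mathcal V(g)$ be its supremum over $\ell>0$. For every nonconstant surrogate,*

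$$\mathcal V(g^\star)\ge\frac{\pi}{\sqrt{15}}\,\mathcal V(g),\qquad\text{where }\frac{\pi}{\sqrt{15}}>0.81.$$

## 6 Comparison of Surrogates

The two scores equal $\sqrt{180}\int fe^2/\|f\|_2$ and $\sqrt{12}\,f(\frac12)/\|g'\|_2$. Table 1 evaluates these formulas and involves no training runs.

**Table 1: Scores of several surrogates. A dagger marks the default settings of [1].**

| Surrogate | Noisy score | Noiseless score |
|---|---|---|
| Squared error $g^\star$ | 1 | 1 |
| Normal truncated to $[-3,3]$, $\delta=0.15$ † | 0.99 | 0.89 |
| Uniform on $[-\sqrt3,\sqrt3]$, $\delta=0.285$ † | 0.88 | 0.51 |
| HTGE, $t=16$ † | 0.82 | 0.73 |
| Uniform on $[-\sqrt3,\sqrt3]$, $\delta=0.14$ | 0.97 | 0.71 |
| Uniform on $[-\sqrt3,\sqrt3]$, $\delta=1/\sqrt3$ | −1 | −1 |

The three default surrogates have similar noisy scores, while STE has zero gain. This agrees qualitatively with the main comparison in [1]. The agreement does not extend to every ranking: for uniform perturbations, the experiments there favor $\delta=0.285$ over $\delta=0.14$.

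## 7 Conclusion

On fine grids, the surrogate determines whether scale learning can use rounding errors to reduce the loss. STE cannot do so at first order. The best noise-dominated finite-horizon surrogate is induced by the weights and the optimizer's own displacement. The best long-run surrogate is the squared rounding error, which has no shape parameter to tune.

## A From Quantized Training to Its High-Resolution Limit

### A.1 The Fine-Grid Limit

Let $\Xi=(\mathbf w,L,L_0,\dots,L_{K-1})$, and let $\boldsymbol\theta$ be uniform on $(\mathbb R/\mathbb Z)^n$ and independent of $\Xi$. Define

$$(x_j(\tau),y_j(\tau))=\begin{cases}\big(e(\theta_j+\tau w_j),\ w_jf(\theta_j+\tau w_j)\big),&|w_j|<A,\\ (-\tau\bar w_j,\ -\bar w_j),&|w_j|>A.\end{cases}$$

**Lemma A.1.** *Under Assumption A, the problems for all $N$ can be coupled with $(\boldsymbol\theta,\Xi)$ so that the following holds almost surely. Suppose $\tau_N\to\tau$, and $e$ and $g$ are continuous at every $\theta_j+\tau w_j$. Then, for $s=s_0-s_0^2\tau_N$,*

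$$\frac{\mathcal L(s)-\mathcal L(s_0)}{s_0}\to\langle\nabla L(\bar{\mathbf w}),\mathbf x(\tau)-\mathbf x(0)\rangle,\qquad -s_0D_k(s)\to\langle\nabla L_k(\bar{\mathbf w}),\mathbf y(\tau)\rangle.\tag{9}$$

*If $g\equiv1$ and $\|\mathbf w\|_\infty<A$, then also $D_k(s)\to\langle\nabla L_k(\mathbf w),\mathbf x(\tau)\rangle$.*

*Proof.* Let $p$ be the density of $\mathbf w$. For bounded measurable $\varphi$ and nonzero $\mathbf m\in\mathbb Z^n$, the Riemann–Lebesgue lemma gives

$$\mathbb E\big[\exp(2\pi i\,\mathbf m\cdot\mathbf w/s_0)\,\varphi(\Xi)\big]=\int_{\mathbb R^n}\exp(2\pi i\,\mathbf m\cdot\mathbf w/s_0)\,\mathbb E[\varphi(\Xi)\mid\mathbf w]\,p(\mathbf w)\,d\mathbf w\to0.$$

Hence $(\mathbf w/s_0\bmod1,\Xi)$ converges in law to $(\boldsymbol\theta,\Xi)$. The space $C^1(\mathbb R^n)$ is Polish under locally uniform convergence of functions and gradients. By Skorokhod's theorem, we may therefore assume almost sure convergence.

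Since $1/s=1/s_0+\tau_N/(1-s_0\tau_N)$, we have $w_j/s\to\theta_j+\tau w_j$ modulo one.

If $|w_j|<A$, the clamp is eventually inactive, and $\hat w_j(s)=w_j+s\,e(w_j/s)$. If $|w_j|>A$, it is eventually active, with $\hat w_j(s)=s\,d_j$ and $s_0d_j\to\bar w_j$. Using (2) in the first case, both cases give

$$\hat w_j(s)\to\bar w_j,\qquad \frac{\hat w_j(s)-\hat w_j(s_0)}{s_0}\to x_j(\tau)-x_j(0),\qquad -s_0d_j(s)\to y_j(\tau).$$

The mean value theorem and continuity of the gradients yield (9). For unclipped STE, $d_j(s)=e(w_j/s)\to x_j(\tau)$. ∎

### A.2 Proof of Theorem 4.1

In case (a), put $\eta_k=h$ and let $\Psi_k$ be the sign of its last argument. Consider the recursion

$$\tau_0=0,\qquad \bar D_k=\langle\nabla L_k(\mathbf w),e(\boldsymbol\theta+\tau_k\mathbf w)\rangle,\qquad \tau_{k+1}=\tau_k+\eta_k\Psi_k(\bar D_0,\dots,\bar D_k).$$

Call $\tau$ a *tie* if some $\theta_j+\tau w_j$ is a half-integer. Almost surely the ties form a countable set, and any fixed $\tau$ is almost surely not a tie.

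In case (a), every $\tau_k$ lies in $h\mathbb Z$, so no tie is visited. At each point of $h\mathbb Z$, the inner product defining $\bar D_k$ has a density given $\Xi$. It is therefore almost surely nonzero, and the sign is evaluated at a continuity point.

In case (b), if $\tau_k$ is not a tie, then $\tau_{k+1}$ is a tie for at most countably many $\eta_k$. By Fubini's theorem, for almost every schedule, almost surely no tie is visited.

Lemma A.1 and induction on $k$ now give $(s_0-s_k)/s_0^2\to\tau_k$ and

$$\Delta\to\big\langle\nabla L(\mathbf w),\ e(\boldsymbol\theta)-e(\boldsymbol\theta+\tau_K\mathbf w)\big\rangle.$$

Replace $\boldsymbol\theta$ by $-\boldsymbol\theta$, which preserves the law of $(\boldsymbol\theta,\Xi)$. The function $e$ is odd away from half-integers, and each $\Psi_k$ is odd. By induction, every $\tau_k$ and $\bar D_k$ changes sign. So does the limiting gain. ∎

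### A.3 Proof of Proposition 4.3

Put $\sigma=\|g\|_\kappa$. Let $(X,\zeta)$ be the centered Gaussian process with the covariance of $a_1\cdot(x_1,y_1/\sigma)$. Since $\mathbb Ey_1(\tau)^2=(1-\kappa)\int f^2+\kappa=\sigma^2$, the variance of $\zeta$ is one.

Because $f$ is even and $e$ is odd,

$$\int f(\theta)\big(e(\theta+dw)-e(\theta)\big)\,d\theta=\frac12\int f(\theta)\big(e(\theta+dw)-e(\theta-dw)\big)\,d\theta.$$

Multiply by $w$ and average over $|w|<A$. By (1), the result is $d(1-\kappa)\int f\,(g_{v,|d|}-1)$. Clipped weights contribute $d\kappa$, which proves (4).

For (5), use $\mathbb E|\bar w_1|\le1$ and

$$\int\big(e(\theta+x)-e(\theta)\big)^2d\theta=\{x\}(1-\{x\})\le|x|,$$

where $\{x\}$ is the fractional part.

Let $\mathbf V_{n,N}$ list the left-hand sides of (9) at $\tau_N=hi$, for $|i|\le K$ and $k<K$. By Lemma A.1, it converges in law as $N\to\infty$ to a normalized sum of $n$ i.i.d. centered vectors with finite variance. By the central limit theorem, this sum converges as $n\to\infty$ to the vector $\mathbf V$ with entries

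$$X(hi)-X(0),\qquad \sigma\big(\zeta(hi)+\chi_{ki}/\rho\big).$$

Each $\chi_{ki}$ is standard normal. The Gaussian blocks $(\chi_{ki})_i$ are uncorrelated with each other and with $(X,\zeta)$, and hence independent.

The gain is a fixed function of $\mathbf V_{n,N}$: at time $k$, move from site $i$ against the sign of the gradient entry $(k,i)$, and finally read off the loss entry. This function is continuous wherever all gradient entries are nonzero, which holds almost surely for $\mathbf V$. Applied to $\mathbf V$, it produces the chain $S_k$, because block $k$ is independent of the past.

The continuous mapping theorem, applied along diagonal sequences, now gives

$$\lim_{n\to\infty}\limsup_{N\to\infty}\big|\mathbb E\varphi(\Delta)-\mathbb E\varphi\big(X(0)-X(hS_K)\big)\big|=0$$

for every bounded continuous $\varphi$. This is the asserted convergence. ∎

## B Proofs of the Finite-Horizon Results

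### B.1 Proof of Theorem 4.4

Let $\mathbb P_0$ be the law under which $S$ is a simple random walk independent of $(X,\zeta)$. Put

$$\xi_k=S_{k+1}-S_k,\qquad b_k=b(\zeta(hS_k)),\qquad V=X(0)-X(hS_K).$$

The training law has density $\Lambda_K$ with respect to $\mathbb P_0$, where $\Lambda_k=\prod_{i<k}(1-\xi_ib_i)$. For an adapted sequence $F$, define $(\mathcal IF)_k=-\sum_{i<k}\xi_ib_iF_i$. Since $\Lambda=1+\mathcal I\Lambda$,

$$\Gamma_K(g)=\mathbb E_0\big[V\,(1+\mathcal I1+\mathcal I^21+\mathcal I^3\Lambda)_K\big].$$

Negating $(X,\zeta)$ preserves $\mathbb P_0$ and negates $V$ and all $b_k$. The terms containing $1$ and $\mathcal I^21$ therefore vanish.

**The linear term.** Gaussian integration by parts gives $\mathbb E[\zeta\,b(\zeta)]=\gamma$, and this also holds for $\rho=\infty$. Conditioning on the path and using Gaussian regression with (4), we obtain

$$\mathbb E_0[V(\mathcal I1)_K]=\gamma\sum_{k<K}\mathbb E_0\Big[\xi_k\big(c(h(S_K-S_k))-c(-hS_k)\big)\Big].$$

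The variable $c(-hS_k)$ is independent of $\xi_k$ and contributes zero. With $t=K-k$, exchangeability of the remaining steps turns the other term into $\mathbb E[R_t\,c(hR_t)]/t$.

On the other hand, (1) and $\mathbb ER_t^2=t$ give the convex combination

$$g_K=\frac1K\sum_{t=1}^K\frac1t\,\mathbb E\big[R_t^2\,g_{v,h|R_t|}\big],\tag{10}$$

where outcomes with $R_t=0$ contribute zero. Substituting the definition of $c$ yields the leading term of (6).

**The remainder.** We have $\mathcal E=\mathbb E_0[V(\mathcal I^3\Lambda)_K]$, which is zero for $K\le2$. In general, $\mathcal IF$ is a martingale under $\mathbb P_0$, and $|b_k|\le\rho|\zeta(hS_k)|$ with $\zeta(hS_k)$ standard normal. For $p\ge2$, the Burkholder, Minkowski and Hölder inequalities give

$$\max_{k\le K}\|(\mathcal IF)_k\|_{L^p(\mathbb P_0)}\le C_p\,\rho\sqrt K\,\max_{k\le K}\|F_k\|_{L^{2p}(\mathbb P_0)}.$$

Three applications show that $\|(\mathcal I^3\Lambda)_K\|_{L^2}\le C(\rho^2K)^{3/2}\max_k\|\Lambda_k\|_{L^{16}}$.

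To bound the last norm, put $Q_k=\sum_{i<k}b_i^2$. Since $\cosh x\le\exp(x^2/2)$, the process $\exp(32(\mathcal I1)_k-512Q_k)$ is a supermartingale. Also $0\le\Lambda_k\le\exp((\mathcal I1)_k)$. The Cauchy–Schwarz and Jensen inequalities give

$$(\mathbb E_0\Lambda_k^{16})^2\le\mathbb E_0\exp(512Q_K)\le\mathbb E\exp\big(512\rho^2K\zeta(0)^2\big)\le\sqrt2$$

when $\rho^2K\le2^{-11}$. Finally, (5) gives $\mathbb E_0V^2\le\ell+\kappa\ell^2$, and Cauchy–Schwarz bounds $\mathcal E$ as stated.

**The maximizers.** The quantity $\langle g,g_K\rangle_\kappa$ is the inner product in $\mathbb R\oplus L^2$ of

$$\big(\sqrt\kappa,\ \sqrt{1-\kappa}\,(g-1)\big)\quad\text{and}\quad\big(\sqrt\kappa,\ \sqrt{1-\kappa}\,(g_K-1)\big).$$

The leading term is maximal exactly when the first vector is a positive multiple of the second. If $\kappa>0$, the first coordinate forces the multiple to be one. ∎

### B.2 Proof of Corollary 5.4

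Here $\mathbb Ev^2=1$. Write $\phi_m(u)=(-1)^m\cos2\pi mu$. The relevant Fourier series are

$$e(u)=\sum_{m\ge1}\frac{(-1)^m\sin2\pi mu}{\pi m},\qquad e^2-\frac1{12}=\sum_{m\ge1}\frac{\phi_m}{\pi^2m^2}.$$

Put $x=2\pi mhv$. By (1) and (10), the coefficient of $\phi_m$ in $\ell^2(g_K-1)$ is

$$\frac{h}{\pi m}\sum_{t=1}^K\frac{\mathbb E[vR_t\sin(xR_t)]}{t}=\frac{h}{\pi m}\,\mathbb E\big[v\cot(x/2)\,(1-\cos^Kx)\big].$$

The equality uses $\mathbb E[R_t\sin(xR_t)\mid v]=t\sin x\cos^{t-1}x$. The left side is at most $2\ell/(\pi m)$ in absolute value. Since $v$ is bounded, the right side tends to $\alpha(m\ell)/(\pi m)^2$, where

$$\alpha(\ell)=\mathbb E\big[1-\exp(-2\pi^2\ell^2v^2)\big].$$

Thus $\ell^2(g_K-1)$ converges in $L^2$ to $H_\ell=\sum_m\alpha(m\ell)\phi_m/(\pi m)^2$. The leading term of (6) converges to $\sqrt{2B/\pi}\,\int fH_\ell/(\ell\|f\|_2)$.

Let $\alpha^*=\sup_\ell\alpha(\ell)/\ell$, which is finite. For every $f\neq0$,

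$$\frac{\int fH_\ell}{\ell\|f\|_2}\le\frac{\|H_\ell\|_2}{\ell}\le\frac{\alpha^*}{\sqrt2\,\pi^2}\Big(\sum_m m^{-2}\Big)^{1/2}.$$

For $f=g^\star-1$, the inequality $\alpha(m\ell)\ge\alpha(\ell)$ gives

$$\frac{\int fH_\ell}{\ell\|f\|_2}\ge\frac{\alpha(\ell)/\ell}{\sqrt2\,\pi^2}\Big(\sum_m m^{-4}\Big)^{1/2}.$$

Take suprema over $\ell$ and use $\sum m^{-4}/\sum m^{-2}=\pi^2/15$. ∎

## C Proofs of the Long-Run Results

Throughout this appendix, $\sigma=\|f\|_2$.

### C.1 Proof of Theorem 5.1

**The potential.** Let $F(u)=\sigma^{-1}\int_0^uf$. This function is odd and periodic, and $F(\pm\frac12)=0$. Extend the landscape to a centered stationary Gaussian process $\omega=(X,U,\zeta)$ with the covariance of

$$\tau\mapsto\big(e(\theta+\tau v),\ F(\theta+\tau v),\ vf(\theta+\tau v)/\sigma\big).$$

Increments have variance $O(|d|)$ at small lags $d$, so the process has a continuous version. The second generating function has the third as its derivative, and hence $U'=\zeta$. Gaussian suprema over unit intervals are integrable, so stationarity and Borel–Cantelli show that $\zeta$ grows at most linearly.

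By Parseval's identity, each covariance at lag $d$ is an absolutely convergent series of multiples of $\mathbb E[v^q\exp(2\pi imdv)]$, with $m\ne0$ and $q\in\{0,1,2\}$. Since $v$ has a density, the covariances tend to zero as $|d|\to\infty$. A stationary Gaussian process with this property is ergodic under its shifts $\mathsf T_y$ [19].

Integration by parts on $[-\frac12,\frac12]$, where $e(u)=-u$, gives

$$\operatorname{Cov}(X(0),U(0))=\int eF=\frac1{2\sigma}\int fe^2=\frac{\operatorname{corr}(g,g^\star)}{12\sqrt5}.\tag{11}$$

The last step uses $\operatorname{Var}(e^2)=1/180$.

**The limit $h\to0$.** Fix $\omega$. At position $\tau$, the chain $hS_k$ has jumps of size $h$ with mean

$$-h\,b(\zeta(\tau))=h^2\big(-\tfrac\beta2U'(\tau)+o(1)\big),$$

locally uniformly in $\tau$. The equation

$$d\tau_t=-\tfrac\beta2U'(\tau_t)\,dt+dW_t,\qquad\tau_0=0,$$

driven by a Brownian motion $W$, is well posed in law because its drift is continuous with at most linear growth. The diffusion approximation theorem [20, Theorem 11.2.3] applies when the rescaled first two moments converge locally uniformly, jumps vanish, and the limiting equation is well posed. It gives $hS_K\Rightarrow\tau_T$, and hence $X(hS_K)\Rightarrow X(\tau_T)$.

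We next check uniform integrability. Let $\mathcal H_k$ be the relative entropy of the law of $(\omega,S_0,\dots,S_k)$ with respect to $\mathbb P_0$. One step contributes at most $\mathbb Eb_k^2$. The entropy inequality $\mathbb EG\le\mathcal H_k+\log\mathbb E_0\exp G$, with $G=\zeta(hS_k)^2/4$, gives

$$\mathcal H_{k+1}\le\mathcal H_k+\rho^2\,\mathbb E\zeta(hS_k)^2\le\mathcal H_k+4\rho^2(\mathcal H_k+1).$$

Thus $\mathcal H_K+1\le\exp(4\rho^2K)$, which stays bounded as $h\to0$. Since $\operatorname{Var}X(\tau)=1/12$, the same inequality with $G=3X(hS_K)^2$ bounds $\mathbb EX(hS_K)^2$. Therefore $\Gamma_K(g)\to-\mathbb EX(\tau_T)$.

**The limit $T\to\infty$.** Let $\mathbb P$ be the law of $\omega$, and define the probability measure $\mathbb Q$ by $d\mathbb Q\propto\exp(-\beta U(0))\,d\mathbb P$.

A regular one-dimensional diffusion has a positive transition density that is symmetric with respect to its speed measure [21, Section 4.11]. In terms of the Lebesgue density $p_t^\omega$, this says

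$$\exp(-\beta U(0))\,p_t^\omega(0,y)=\exp(-\beta U(y))\,p_t^\omega(y,0).$$

Moreover, $p_t^\omega(y,0)=p_t^{\mathsf T_y\omega}(0,-y)$. Define the Markov semigroup $P_t\varphi(\omega)=\int_{\mathbb R}p_t^\omega(0,y)\,\varphi(\mathsf T_y\omega)\,dy$. The two identities and stationarity of $\mathbb P$ give

$$\mathbb E_{\mathbb Q}[\psi\,P_t\varphi]=\int_{\mathbb R}\mathbb E_{\mathbb Q}\big[\varphi(\omega)\,p_t^\omega(0,-y)\,\psi(\mathsf T_{-y}\omega)\big]\,dy=\mathbb E_{\mathbb Q}[\varphi\,P_t\psi].$$

So each $P_t$ is a self-adjoint contraction on $L^2(\mathbb Q)$. If $P_1\varphi=\varphi$, then

$$0=2\,\mathbb E_{\mathbb Q}[\varphi(\varphi-P_1\varphi)]=\mathbb E_{\mathbb Q}\int_{\mathbb R}p_1^\omega(0,y)\big(\varphi(\mathsf T_y\omega)-\varphi(\omega)\big)^2dy.$$

The shifts that fix $\varphi$ almost surely thus form a subgroup of $\mathbb R$ of full measure, which must be $\mathbb R$. By ergodicity, $\varphi$ is constant.

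Since $P_1=P_{1/2}^2$ is positive semidefinite, the spectral theorem gives $P_1^m\varphi\to\mathbb E_{\mathbb Q}\varphi$ for every $\varphi\in L^2(\mathbb Q)$. Contractivity extends this convergence to real times.

Both $\varphi(\omega)=X(0)$ and $d\mathbb P/d\mathbb Q$ lie in $L^2(\mathbb Q)$. Consequently,

$$\mathbb EX(\tau_T)=\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P}{d\mathbb Q}\,P_T\varphi\Big]\to\mathbb E_{\mathbb Q}X(0)=-\beta\operatorname{Cov}(X(0),U(0)),$$

where the last equality is the Gaussian tilting formula. With (11), this proves (7). The maximizers follow from the equality case of Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 5.2

Let $\varrho=\mathbb E[\zeta(0)\zeta(h)]$. Since $g$ is Lipschitz, dominated convergence gives

$$\frac{2(1-\varrho)}{h^2}=\frac{\mathbb E\big[v^2\|f(\cdot+hv)-f\|_2^2\big]}{\sigma^2h^2}\to\frac{\mathbb Ev^4\,\|g'\|_2^2}{\sigma^2}>0.$$

By (1) and (4),

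$$\frac{c(h)}h=\frac1\sigma\,\mathbb E\Big[\frac{v^2}{2h|v|}\int_{-h|v|}^{h|v|}f(\tfrac12+x)\,dx\Big]\to\frac{f(\frac12)}\sigma.$$

For small $h$, the variables $\zeta_\pm=(\zeta(h)\pm\zeta(0))/\sqrt{2(1\pm\varrho)}$ are independent standard normals. Put $\bar X=(X(0)+X(h))/2$. Since $\int ef=0$ and $c$ is odd, (4) gives

$$\operatorname{Cov}(\bar X,\zeta_+)=0,\qquad\operatorname{Cov}(\bar X,\zeta_-)=-\frac{c(h)}{\sqrt{2(1-\varrho)}}.$$

The trap event is the wedge $\sqrt{1+\varrho}\,|\zeta_+|<\sqrt{1-\varrho}\,\zeta_-$, whose angle tends to zero. A standard planar Gaussian has radius independent of its angle, with mean $\sqrt{\pi/2}$. Hence $\mathbb E[\zeta_-\mid\text{trap}]\to\sqrt{\pi/2}$. Gaussian regression now yields

$$\Gamma_{\rm trap}(g)\to\sqrt{\frac{\pi}{2\,\mathbb Ev^4}}\;\frac{f(\frac12)}{\|g'\|_2}.$$

Finally, $f(\frac12)=\int_{-1/2}^{1/2}u\,g'(u)\,du$, while $(g^\star)'(u)=24u$ on this interval. Both derivatives have mean zero, so their correlation is $\sqrt{12}\,f(\frac12)/\|g'\|_2$. This proves (8). The correlation is one exactly when $g'$ is a positive multiple of $(g^\star)'$. ∎

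### C.3 Proof of Corollary 5.3

Rescale so that $\delta=1$, and let $\lambda$ be the density of $|z|$. Counting the boundaries crossed in (1) gives

$$g(u)\propto\sum_{m\in\mathbb Z}\psi\big(|u-m-\tfrac12|\big),\qquad\psi(x)=\int_x^\infty z\lambda(z)\,dz.$$

Below, $|u|\le\frac12$.

(a) Here $g(u)\propto\psi(\frac12-|u|)$. This function is Lipschitz, nondecreasing in $|u|$, and zero at the origin. Since $\int g=1$, it is nonconstant. Chebyshev's association inequality gives $\int fe^2>0$. The maximum of $g$ is at $\frac12$, so $f(\frac12)>0$.

(b) Here $\psi(x)\propto(1-x^2)_+$. Summing at the distances $\frac12\pm u$ and normalizing gives $g=\frac98-\frac32e^2$.

(c) A single-boundary density gives $g(0)=0$, so score one would force $g=g^\star$. Then $\psi(x)\propto(\frac12-x)^2$ and $\lambda(z)\propto(\frac12-z)/z$ on $(0,\frac12)$, which is not integrable.

For the stated density, $\psi$ is proportional to the function equal to $\frac18$ on $[0,1]$ and $\frac12(\frac32-x)^2$ on $[1,\frac32]$. Summing at the distances $\frac12\pm u$ and $\frac32-|u|$ gives $g=\frac67(1+2e^2)$. ∎

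## D Limitations

The results concern one shared scale, steps of order $s_0^2$, and integer codes recomputed during training. They are asymptotic in the bit-width, and we prove no error bound at two to four bits, where curvature may matter. The optimality theorems also require large groups, isotropic gradients and sign descent, and Section 5 excludes clipping.

Theorem 5.2 averages over traps rather than over initial points. We do not determine the optimum for $K\ge3$ at intermediate noise levels, or for large budgets with separately tuned learning rates. The proposed surrogates have not been tested on LLMs.
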